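# Transversals and Colorings in k-Extendible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestre introduced $k$-extendible systems to explain why Greedy loses only a factor $k$ on many problems. We ask whether the transversal and covering theorems for matroids survive with the same loss. They do, and this characterizes the class: a system is $k$-extendible if and only if Rado's theorem holds with a factor $k$ in all of its minors. It follows that the list chromatic number of a loopless $k$-extendible system is at most $k$ times its chromatic number.

We then study algorithms that use an independence oracle. For partitioning a loopless $k$-extendible system into the fewest independent sets we give a polynomial time $O(k\log(2k))$-approximation, and show that a ratio of $k-\epsilon$ needs exponentially many oracle calls. The same algorithm finds a transversal when Rado's condition holds with a factor $(4+\epsilon)k^2$. With a factor $(2-\epsilon)k$ and $k$ large, a transversal still exists, but finding one among $m$ elements needs $m^{\Omega(\epsilon^2k)}$ calls.

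## 1 Introduction

The optimality of Greedy is only one of the reasons why matroids are useful. Another is that simple rank conditions tell us when an independent transversal, or a partition into few independent sets, exists. It is natural to ask whether a relaxation of matroids that was designed for the first property also keeps the second.

A *subset system* $(E,\mathcal L)$ is a nonempty family $\mathcal L$ of *independent* subsets of a finite set $E$, closed under taking subsets. We write $m=|E|$. The *rank* $r(J)$ is the size of a largest independent subset of $J$. Given pairwise disjoint *classes* $A_1,\dots,A_n\subseteq E$, let $A_I=\bigcup_{i\in I}A_i$. A *transversal* consists of one element from each class.

A system is *loopless* if all singletons are independent. In that case a *coloring* is a partition of $E$ into independent sets, and the least number of colors $\chi$ is at least
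$$\rho=\max_{\emptyset\ne J\subseteq E}\frac{|J|}{r(J)}.$$
For matroids, Rado [18] proved that an independent transversal exists whenever $r(A_I)\ge|I|$ for all $I$, and Edmonds [9] proved that $\chi=\lceil\rho\rceil$.

Approximate versions are known for systems built from matroids. Aharoni and Haxell [4] showed that the condition
$$r(A_I)>k(|I|-1)\qquad\text{for all nonempty } I\subseteq[n] \tag{R$_k$}$$
suffices for matchings in $k$-uniform hypergraphs. Aharoni and Berger [1] showed the same for intersections of $k$ matroids, which can also be colored from lists of size $k\chi$ [2]. Aharoni, Berger and Ziv [3] bounded $\chi$ by $k$ times its fractional relaxation for *$k$-polymatroids*. Here $f$ is an integer, monotone, submodular function with $f(\emptyset)=0$ and $f(e)\le k$, and $S$ is independent if $f(S)=\sum_{e\in S}f(e)$. All these proofs are topological.

On the algorithmic side, Annamalai [5] finds the hypergraph matching in polynomial time, for fixed $k$ and $\epsilon$, when the factor $k$ is replaced by $2k-1+\epsilon$. Bérczi, Chandrasekaran, Chekuri, Liu and Ravi recently gave coloring algorithms with ratio at most $k$ for intersections of $k$ matroids [7], and $4k-2$ for $k$-polymatroids [6].

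Mestre's $k$-extendible systems [17] are defined by a single exchange axiom, with no underlying matroid or submodular function. As we will see, the results above say almost nothing about them even for $k=2$. As far as we know, their transversals have not been studied. The only coloring guarantee we know of is the ratio $k(1+\ln m)$ obtained by running Greedy repeatedly.

Our main result is that (R$_k$) suffices in every $k$-extendible system, and that no larger minor-closed class has this property. The result depends on the exchange axiom itself. It fails for systems on which Greedy is merely known to perform well, in the sense of Korte and Hausmann [15].

The proof is not constructive, so the rest of the paper concerns algorithms. We color with ratio $(1+o(1))k\ln k$ as $k\to\infty$, independently of $m$. This is within a logarithmic factor of the best possible. For transversals we show that existence and efficient search have different thresholds, which does not happen for matroids. Our algorithms apply to all $k$-extendible systems; they do not improve the ratios of [5–7] on the subclasses treated there.

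## 2 Rado's Theorem for k-Extendible Systems

We write $C+x$ for $C\cup\{x\}$.

**Definition 1 ([17]).** *A system is $k$-extendible if, whenever $C\subseteq D\in\mathcal L$, $x\notin C$ and $C+x\in\mathcal L$, there is $Y\subseteq D\setminus C$ with $|Y|\le k$ and $(D\setminus Y)+x\in\mathcal L$.*

A *minor* is a system $\{X\subseteq F: X\cup C\in\mathcal L\}$, where $C\in\mathcal L$ and $F\subseteq E\setminus C$. For $C=\emptyset$ this is the restriction $\mathcal L|F$. In a *direct sum* of systems on disjoint ground sets, a set is independent if its part in each summand is. Minors and direct sums of $k$-extendible systems are $k$-extendible, directly from the definition.

We will use the axiom in two forms.

**Lemma 1.** *Let $\mathcal L$ be $k$-extendible, $D\in\mathcal L$ and $x\notin D$. If $C$ is a maximal subset of $D$ with $C+x\in\mathcal L$, then $|D\setminus C|\le k$.*

*Proof.* Take $Y$ from Definition 1. By maximality, $D\setminus Y=C$. $\square$

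**Lemma 2.** *Let $\mathcal L$ be $k$-extendible and let $T_0=\emptyset,T_1,\dots,T_N$ be independent. Suppose each $T_j$ arises from $T_{j-1}$ by deleting elements or by inserting one element, and there are $h$ insertions. Then every $D\in\mathcal L$ has a subset $D'$ with $|D'|\ge|D|-kh$ such that $T_j\cup D'\in\mathcal L$ for all $j$.*

*Proof.* Start with $D'=D$ and follow the sequence. A deletion requires no change. When $T_j=T_{j-1}+x$, apply Definition 1 to $T_{j-1}\subseteq T_{j-1}\cup D'$ and remove $Y$ from $D'$. Shrinking $D'$ preserves the earlier conditions. $\square$

A subset system is also a simplicial complex. Let $\eta(\mathcal K)$ be the largest integer $j$ such that $\mathcal K$ is $(j-2)$-connected. Thus $\eta(\{\emptyset\})=0$, the boundary of a simplex on $j$ vertices has $\eta=j-1$, and a cone has $\eta=\infty$.

**Theorem 1.** *For a subset system and an integer $k\ge1$, the following are equivalent.*

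1. *The system is $k$-extendible.*
2. *Greedy is a $\frac1k$-approximation on every minor, for all positive weights.*
3. *Every minor $\mathcal K$ satisfies $\eta(\mathcal K)\ge \operatorname{rank}(\mathcal K)/k$.*
4. *In every minor, classes that satisfy (R$_k$) have an independent transversal.*

The main step is the following lemma, which we prove in Section 2.1.

**Lemma 3.** *If $(E,\mathcal L)$ is $k$-extendible, then $\eta(\mathcal L)\ge r(E)/k$.*

*Proof of Theorem 1.* Since minors inherit the axiom, $1\Rightarrow2$ is Mestre's theorem [17] and $1\Rightarrow3$ is Lemma 3.

The topological Hall theorem ([4, 16], see [2, Theorem 3.13]) states that an independent transversal exists if $\eta(\mathcal K|A_I)\ge|I|$ for all $I$. Under statement 3, condition (R$_k$) gives $\eta(\mathcal K|A_I)>|I|-1$. Hence $3\Rightarrow4$.

Suppose now that Definition 1 fails for $C$, $D$ and $x$. Then $x\notin D$. Enlarge $C$ to a maximal $C'\subseteq D$ with $C'+x\in\mathcal L$, and let $Y=D\setminus C'$. We must have $|Y|>k$. Consider the minor on $Y+x$ defined by $C'$. In it, $\{x\}$ and $Y$ are independent, but $\{x,y\}$ is dependent for every $y\in Y$.

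The two classes $\{x\}$ and $Y$ satisfy (R$_k$) and have no independent transversal, so statement 4 fails. Give weight 1 to the elements of $Y$ and weight $1+\frac1{2k}$ to $x$. Greedy returns $\{x\}$, so statement 2 fails too. $\square$

### 2.1 Connectivity

We use two standard inequalities, for unions [8, Lemma 10.3] and for joins [2, Proposition 3.4]:
$$\eta(\mathcal K\cup\mathcal K')\ge\min\{\eta(\mathcal K),\ \eta(\mathcal K'),\ \eta(\mathcal K\cap\mathcal K')+1\},$$
$$\eta(\mathcal K*\mathcal K')\ge\eta(\mathcal K)+\eta(\mathcal K').$$
As in [4], everything is compared with one large independent set. We attach the rest of the complex to it by a link argument of the kind described in [14].

*Proof of Lemma 3.* We use induction on $|E|$. Let $D$ be a largest independent set. We may assume $D\neq\emptyset$. List the nonempty independent subsets of $E\setminus D$ as $X_1,\dots,X_N$ in nondecreasing order of size, and let
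$$\mathcal K_j=\{S\in\mathcal L: S\setminus D\in\{\emptyset,X_1,\dots,X_j\}\}.$$
Each $\mathcal K_j$ is a complex, $\mathcal K_0$ is the full simplex on $D$, and $\mathcal K_N=\mathcal L$. Since $\eta(\mathcal K_0)=\infty$, it suffices to show that the bound $\eta\ge|D|/k$ passes from $\mathcal K_{j-1}$ to $\mathcal K_j$.

Write $X=X_j$ and consider the minor $\mathcal M=\{Z\subseteq D: Z\cup X\in\mathcal L\}$. Inserting the elements of $X$ one at a time in Lemma 2 shows that $\mathcal M$ has rank at least $|D|-k|X|$. Its ground set is smaller than $E$, so by induction
$$\eta(\mathcal M)\ge |D|/k-|X|.$$

Now $\mathcal K_j$ is the union of $\mathcal K_{j-1}$ and the cone $2^X*\mathcal M$. Their intersection is $\partial X*\mathcal M$, where $\partial X$ consists of the proper subsets of $X$. By the join inequality,
$$\eta(\partial X*\mathcal M)+1\ \ge\ (|X|-1)+\eta(\mathcal M)+1\ \ge\ |D|/k.$$
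The union inequality completes the step. $\square$

### 2.2 Consequences and Examples

**Coloring.** For $k=1$ the next statement gives the theorems of Edmonds [9] and Seymour [19].

**Corollary 1.** *In a loopless $k$-extendible system, give each element a list of at least $k\rho$ colors. Then there is a coloring from these lists. In particular, $\rho\le\chi\le\lceil k\rho\rceil$, and lists of size $k\chi$ always suffice.*

*Proof.* Let $E_a$ be the set of elements whose list contains color $a$. Form the direct sum of disjoint copies of the systems $\mathcal L|E_a$, and let the class of $e$ consist of its copies. The classes of a set $I\subseteq E$ together have rank
$$\sum_a r(I\cap E_a)\ge\sum_a\frac{|I\cap E_a|}{\rho}\ge k|I|.$$
Theorem 1 gives an independent transversal, which is the required coloring. $\square$

**Intersection with a matroid.** For $k=1$ the next statement is the hard direction of the matroid intersection theorem.

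**Corollary 2.** *A $k$-extendible system and a matroid $M$ on the same set $E$ have a common independent set of size*
$$\tau=\min_{J\subseteq E}\big(\lceil r(J)/k\rceil+r_M(E\setminus J)\big).$$

*Proof.* Aharoni and Berger [1] proved that a complex $\mathcal K$ contains a base of a matroid $M'$ if $\eta(\mathcal K|J)\ge r_{M'}(E)-r_{M'}(E\setminus J)$ for all $J$. Let $M'$ be the truncation of $M$ to rank $\tau$. The right side is then $\max\{0,\tau-r_M(E\setminus J)\}\le\lceil r(J)/k\rceil$, so Lemma 3 applies. $\square$

**A good Greedy ratio is not enough.** Take $n\ge2$ classes of size $a$, and call a set independent if it misses some class. There is no independent transversal, although $r(A_I)=a\min\{|I|,n-1\}$. The system is $a$-extendible, since we can empty a class that $C+x$ misses. So the strict inequality in (R$_k$) is needed for every $n\ge 2$.

Moreover, the sizes of two maximal independent subsets of any set have ratio at least $\frac{n-1}{n+a-2}$. By [15], this is a lower bound on Greedy's ratio, and it tends to 1 as $n$ grows. Thus Greedy can be nearly optimal while Rado's theorem fails by an arbitrarily large factor.

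**Polymatroids do not suffice.** Let $|X|=2s$, and let $Z$ contain one new element $e_B$ for each $s$-subset $B$ of $X$. Call $S\subseteq X\cup Z$ independent if $|S\cap X|\le s$ and $S$ contains no set $B+e_B$. After an insertion, one deletion restores the first condition and one more restores the second. So the system is 2-extendible.

Suppose it came from a $d$-polymatroid $f$. Each $e\in Z$ would have marginal value at most $f(e)-1$ over $X$. As $Z$ is independent, this gives $f(Z)\le f(X)+f(Z)-|Z|$. Hence $d\ge|Z|/(2s)=\Omega(m/\log m)$.

## 3 An O(k log k)-Approximation for Coloring

From now on the system is given by an independence oracle, and $k$ is known. In this section we prove two theorems with one algorithm.

**Theorem 2.** *Let $0<\delta\le\frac12$. A loopless $k$-extendible system can be colored with at most*
$$\left\lceil\Big(1+\frac{k\rho}{(1-\delta)^2}\Big)\ln\frac{k+1}{\delta}\right\rceil$$
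*colors, deterministically and in time polynomial in $m$, $k$ and $1/\delta$.*

Since $1\le\rho\le\chi$, the choice $\delta=\frac12$ gives ratio $O(k\log(2k))$. For large $k$, the choice $\delta=1/\ln k$ gives $(1+o(1))k\ln k$.

**Theorem 3.** *Let $0<\epsilon\le1$. If classes in a $k$-extendible system satisfy $r(A_I)\ge(4+\epsilon)k^2|I|$ for all $I$, then an independent transversal can be found deterministically in $O(n/\epsilon)$ iterations, each making $O(m)$ oracle calls.*

The algorithm works on a direct sum of $t$ systems, each $k$-extendible, on parts $E_0,\dots,E_{t-1}$. It keeps an independent set $S$ with at most one element per class, and a level $\ell(i)$ for each class. An element has the level of its class.

An unrepresented class looks in the part $E_{\ell(i)\bmod t}$ for an element that fits with the elements of $S$ of equal or higher level. If there is one, it is inserted, and Greedy puts back as many of the other elements as it can. Otherwise the class moves up one level.

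```
CYCLIC-GREEDY
1  S ← ∅ and ℓ(i) ← 0 for all i
2  while some class A_i does not meet S
3     C ← the elements of S of level at least ℓ(i)
4     if some x ∈ A_i ∩ E_{ℓ(i) mod t} has C + x independent
5        then R ← S \ C and S ← C + x
6             for y ∈ R: if S + y is independent then S ← S + y
7        else ℓ(i) ← ℓ(i) + 1
8  return S
```
**Fig. 1.** Finding an independent transversal

Levels and evictions follow the push-relabel algorithms of Frank and Miklós [13] and Bérczi et al. [6]. The latter bound the polymatroid value of everything ever inserted. We have no such function, and Lemma 2 takes its place. Separating geometric weight classes by residues is an idea from the streaming algorithm of Feldman and Haba [11], and charging evictions to insertions goes back to streaming matching [10].

**Lemma 4.** *Let $c>0$, and suppose $r(A_I\cap E_a)\ge c|I|$ for all $I$ and $a$. Let $\lambda>1$ satisfy $\lambda^t>k$ and*
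$$\gamma:=\frac{k(\lambda-1)}{c\,(1-\lambda^{-t})(1-k\lambda^{-t})}<1.$$
*Then CYCLIC-GREEDY returns an independent transversal within*
$$\frac{n}{1-\gamma}\Big(\frac1{1-k\lambda^{-t}}+\frac1{\lambda-1}\Big)$$
*iterations.*

*Proof.* The set $S$ is always independent and has at most one element per class. The level of a class does not change while the class is represented. Hence an element of $S$ of level $\ell$ lies in $E_{\ell\bmod t}$.

Stop the algorithm after any number of iterations. Give level $\ell$ the weight $\lambda^\ell$. Let $W=\sum_i\lambda^{\ell(i)}$, and let $P$ be the total weight of all insertions of an element $x$ in line 5, each weighted by its level at that time. Elements put back in line 6 are regarded as never having left $S$.

We first bound $P$ in terms of $W$. By Lemma 1, an insertion at level $\ell$ evicts at most $k$ elements. These lie in the same part as $x$ and have lower level, so their levels are at most $\ell-t$. The weight of $S$ therefore grows by at least $(1-k\lambda^{-t})\lambda^\ell$. Since the weight of $S$ is at most $W$,
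$$P\le\frac{W}{1-k\lambda^{-t}}. \tag{1}$$

Next we bound $W$ in terms of $P$. Fix $\ell\ge0$ and let $a=\ell\bmod t$. Let $I_\ell$ be the set of classes whose level now exceeds $\ell$. Let $H_\ell$ be the number of insertions made at levels $\ell,\ell+t,\ell+2t,\dots$. We claim that
$$c\,|I_\ell|\le kH_\ell. \tag{2}$$

To see this, follow the set $T$ of elements of $S\cap E_a$ of level at least $\ell$ through the run, performing evictions before the insertion that causes them. The set $T$ starts empty, stays independent, and undergoes $H_\ell$ insertions. When a class $i\in I_\ell$ left level $\ell$, the test in line 4 failed. At that moment $T+y$ was dependent for every $y\in A_i\cap E_a$.

Apply Lemma 2 to a largest independent set $D\subseteq A_{I_\ell}\cap E_a$. No element of $D$ fits with $T$ at all times, so $D'=\emptyset$. Thus $c|I_\ell|\le|D|\le kH_\ell$, which proves (2).

Multiply (2) by $\lambda^\ell$ and sum over $\ell$. An insertion at level $j$ contributes at most $\lambda^j/(1-\lambda^{-t})$ to $\sum_\ell\lambda^\ell H_\ell$. Hence
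$$c\,\frac{W-n}{\lambda-1}=c\sum_\ell\lambda^\ell|I_\ell|\le\frac{kP}{1-\lambda^{-t}}.$$
Together with (1), this gives $W-n\le\gamma W$, that is, $W\le n/(1-\gamma)$.

Each iteration makes an insertion or raises a level. There have been at most $P$ insertions, and $\sum_i\ell(i)\le W/(\lambda-1)$ level increases. The stated bound thus holds at every moment, so the algorithm terminates within it. $\square$

*Proof of Theorem 3.* Take $t=1$, $\lambda=2k$ and $c=(4+\epsilon)k^2$. Then $\gamma=4/(4+\epsilon)$, and Lemma 4 allows at most $3n(4+\epsilon)/\epsilon$ iterations. $\square$

*Proof of Theorem 2.* Take the direct sum of $t$ copies of the system, and let the class of $e$ consist of its $t$ copies. An independent transversal is a coloring with $t$ colors, and the rank hypothesis of Lemma 4 holds with $c=1/\rho$.

Let $z=(1-\delta)^2/(k\rho)$ and $\lambda=1+z$, and let $t$ be the number in the theorem. Since $\ln(1+z)\ge z/(1+z)$, we have $\lambda^t\ge(k+1)/\delta$. Therefore
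$$(1-\lambda^{-t})(1-k\lambda^{-t})\ge1-\delta\qquad\text{and}\qquad\gamma\le\frac{k\rho z}{1-\delta}=1-\delta.$$
The algorithm stops within $2m/(\delta z)\le8km^2/\delta$ iterations.

The number $\lambda$ appears only in the analysis, and we need not know $\rho$. We try $t=1,2,\dots$, abandon each run after $8km^2/\delta$ iterations, and return the first coloring found. $\square$

## 4 Lower Bounds

For matroids, a transversal can be found efficiently whenever Rado's condition holds. We now show that Theorem 1 has no such counterpart with an exponent independent of $k$, even if the ranks are almost doubled. We write $u^+=\max\{u,0\}$.

**Theorem 4.** *Fix $0<\epsilon<1$ and an integer $k\ge100/\epsilon^2$, and let $d=\lfloor\epsilon^2k/50\rfloor$. Suppose a randomized algorithm finds an independent transversal with probability at least $\frac12$ whenever the system is $k$-extendible and $r(A_I)\ge(2-\epsilon)k|I|$ for all $I$. Then it makes $\Omega(m^d)$ oracle calls in the worst case. The implied constant depends on $k$ and $\epsilon$.*

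The plan is to hide all independent transversals in a system that appears to have none. Let
$$n=\lceil2d/\epsilon\rceil,\qquad b=k-3n-1,\qquad s=d-1.$$
Then $d/n\le\epsilon/2$ and $b\ge(1-\epsilon/4)k\ge d$.

Take $n$ classes of size $N$, and choose in each a set $O_i$ of $2b$ *hidden* elements. The other elements are *ordinary*. For a set $S$, let $v(S)$ be its number of ordinary elements, let $h_i(S)=|S\cap O_i|$, and let $h=\sum_ih_i$. Call $S$ independent if all of the following hold:

- (a) $v+\min\{h,s\}+(h-s)^+/b\le3n$;
- (b) $\sum_i(h_i-b)^+\le b\,(n-d-v)^+$;
- (c) $S$ misses some class, or $v\le n-d$.

Each condition is preserved under taking subsets.

**Lemma 5.** *This system is $k$-extendible, and $r(A_I)\ge(2-\epsilon)k|I|$ for all $I$.*

*Proof.* For the rank, take $b$ hidden elements from each class of $I$, and $b$ more from $\min\{|I|,n-d\}$ of these classes. This set satisfies (a)–(c). Its size is at least $b(2-d/n)|I|\ge(2-\epsilon)k|I|$.

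Now let $C\subseteq D$ and $C+x$ be independent, with $x\notin D$. First delete from $D+x$ all ordinary elements of $D\setminus C$. By (a) there are at most $3n$ of them. The resulting set $F$ has $v(F)=v(C+x)$, and $F\setminus\{x\}$ is independent. We restore (b) and (c) by deleting at most $b+1$ hidden elements outside $C+x$.

*Case 1: $v(F)>n-d$.* Both $D$ and $C+x$ have $v\ge n-d$, so by (b) both have at most $b$ hidden elements in each class. By (c), the set $C+x$ misses some class $A_j$. Delete $F\cap A_j$, which consists of at most $b$ hidden elements. If the class of $x$ has $b+1$ hidden elements in $F$, also delete one of them outside $C+x$. Now (b) and (c) hold.

*Case 2: $v(F)\le n-d$.* Condition (c) holds. Since $F\setminus\{x\}$ satisfies (b), the set $F$ violates it by at most $b$. The set $C+x$ satisfies (b) with the same right side. So while (b) is violated, some class has $h_i(F)>\max\{b,h_i(C+x)\}$. Deleting a hidden element of that class outside $C+x$ reduces the violation by one. At most $b$ deletions are needed.

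In either case, keep deleting hidden elements outside $C+x$ until at least $b$ hidden elements have been deleted in all, or only $C+x$ remains. The left side of (a) was at most $3n+1$, and each such deletion lowers it by at least $1/b$. So the final set is independent. We deleted at most $3n+b+1=k$ elements. $\square$

*Proof of Theorem 4.* Choose the sets $O_i$ independently and uniformly at random. Let $\mathcal L_0$ consist of the sets of size at most $3n$ that miss some class. Let $M=3n+2bn$, and call $S$ *revealing* if $|S|\le M$ and $h(S)\ge d$.

A set that is not revealing is independent exactly when it lies in $\mathcal L_0$. Indeed, if $|S|>M$, then $v>3n$ and $S$ is dependent in both systems. If $h\le s$, then (a) says $|S|\le3n$, condition (b) is automatic, and (c) says that $S$ misses a class. In particular, every independent transversal is revealing.

A fixed set is revealing with probability at most $\binom Md(2b/N)^d$. Suppose the algorithm makes at most $Q$ calls. Fix its random bits and run it against $\mathcal L_0$ for at most $Q$ calls. This determines at most $Q+1$ sets, namely the queries and the output, that do not depend on the $O_i$. If none of them is revealing, the run on the true system is identical and fails. Hence
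$$(Q+1)\binom Md\Big(\frac{2b}N\Big)^d\ge\frac12 .$$
Since $m=nN$, the theorem follows. $\square$

Finally, we show that the ratio in Theorem 2 is optimal up to its logarithm. The construction adapts the lower bound of Feldman, Harshaw and Karbasi [12] for finding a largest independent set, hiding a partition in place of a single set.

**Theorem 5.** *Fix $k\ge2$ and $0<\epsilon<1$. An algorithm that colors every loopless $k$-extendible system with at most $(k-\epsilon)\chi$ colors, with probability at least $\frac12$, makes $2^{\Omega(m)}$ oracle calls in the worst case.*

*Proof.* Let $p=\lceil2k^2/\epsilon\rceil$, let $u$ be a large multiple of $p$, and let $s=2u/p$. Partition $m=pu$ elements at random into sets $O_1,\dots,O_p$ of size $u$. Call $S$ independent if
$$k|S|-(k-1)\big(\max_j|S\cap O_j|-s\big)^+\le u+(k-1)s.$$
Adding an element raises the left side by $1$ or by $k$. So deleting any $k$ elements of $D\setminus C$, or all of them if there are fewer, satisfies Definition 1. Each $O_j$ is independent, and hence $\chi\le p$.

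Let $\mathcal L_0=\{S:k|S|\le u+(k-1)s\}$. Sets with more than $u$ elements are dependent in both systems. On any other fixed set $S$, the systems agree unless some $|S\cap O_j|$ exceeds $s$. By the Chernoff bound, this has probability at most $pe^{-u/(3p)}$.

A coloring by sets of $\mathcal L_0$ uses at least
$$\frac{kp}{1+2(k-1)/p}>(k-\epsilon)p$$
colors. As in the previous proof, an algorithm making $Q$ calls and returning at most $m$ sets therefore succeeds with probability at most $(Q+m)pe^{-u/(3p)}$. $\square$

## 5 Conclusion

The axiom that explains Greedy's ratio also gives the transversal, covering and intersection theorems for matroids with a factor $k$, and the transversal theorem for all minors characterizes it. Two algorithmic gaps remain open. The best polynomial time ratio for coloring lies between $k$ and $(1+o(1))k\ln k$. The factor in Rado's condition that allows a search in time polynomial in both $m$ and $k$ lies between $(2-o(1))k$ and $(4+o(1))k^2$.
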